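# Fast Sampling Instead of Observability: State Estimation and Feedback Optimization of Power Grids with Jumping Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online feedback optimization of a grid whose meters are too few to make it observable. We show that fast sampling can replace the missing meters when the loads move by jumps. We assume a known grid model, white Gaussian meter noise, and meters that can tell any two loads apart. For the linearized grid, with loads that revert to their forecasts at a common rate and are driven by independent symmetric Lévy processes, we identify what stays hidden as the sampling period $h$ tends to zero: only the unobservable component of the Gaussian part. For pure-jump loads whose small jumps have an $\alpha$-stable-like density, an explicit estimator connected to projected gradient descent tracks the optimum of a strongly convex cost with mean-square error $O(h^{(2-\alpha)/(2+\alpha)})$. No controller improves this order if the optimum depends on an unobservable direction. For the exact AC power flow, with loads that switch one at a time at Poisson instants by at least a fixed amount, we obtain the error $O(h\log(1/h))$ on a finite horizon, given the initial loads and a contractive optimization step. In general, metering every bus does not improve this order. Finally, we apply the linear results to a feeder with two meters.

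## I. Introduction

Inverters accept new set-points many times per second, and phasor meters report at similar rates. Coverage, however, remains expensive: a feeder with hundreds of loads often has only a handful of real-time meters. An operator therefore has much resolution in time and little in space, and must still control the voltages that nobody measures.

Online feedback optimization [2], [3] uses fast measurements to steer the set-points towards the solution of an Optimal Power Flow (OPF). To reach unmeasured states, Picallo, Bolognani and Dörfler [1] placed a Kalman filter in this loop. They bounded the resulting error on a linearized grid, and noted that faster sampling lowers their bound. A nonlinear version followed in [4]. Both works obtain observability by treating load forecasts as measurements that carry fresh noise at every step.

However, reading a forecast more often adds no information. Once the forecast is treated as a prior mean, linear filters have an error floor that sampling cannot remove (see [5] and Theorem 1). Inverter probing can add information, but the method of [6] needs the loads to stand still. Another source of information is that loads change by switching, and rarely at the same instant. This idea underlies load monitoring [7] and event location with two phasor meters [8]. Closest to our work, Akrami, Asif and Mohsenian-Rad [9] perform State Estimation (SE) by sparse recovery from measurement differences, with conditions for a unique solution; see also [10]. A feedback loop needs the sum of *all* load changes, including those too small to detect or too close to separate. To our knowledge, it was not known whether this sum can be tracked with vanishing error, at what rate, or in closed loop.

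In this paper we answer these questions for meters that distinguish any two loads. On a radial feeder under a mild loading condition, one meter at the head and one at each leaf suffice (Proposition 1). For the linearized grid with independent, symmetric, mean-reverting Lévy loads, we prove that only Gaussian load variations can stay hidden (Theorem 1). For stable-like jumps, we find the optimal tracking rate over all controllers (Theorem 2). For the exact AC equations with switching loads and a known initial state, we prove a finite-horizon estimation bound that holds under every control law, and its order cannot in general be improved by more meters (Theorem 3). Our estimators borrow the threshold separation of jumps from diffusion [11], [12], and level-dependent wavelet shrinkage [13], [14].

Section II introduces the grid, the optimization and the measurements. Section III presents the estimators and the main results. Section IV works out a test case, and Section V concludes. The proofs are in the appendices.

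## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $(\cdot)^+$ for the pseudoinverse. The sampling times are $t_k=kh$, with $h$ sufficiently small. The constants $c,C>0$ may change between lines. They depend on the model, but not on $h$ or $k$. The symbol $\asymp$ means equality up to such constants.

### A. Distribution Grid Model

The grid may be radial or meshed, and single-phase or three-phase. Its admittance matrix $Y$ is known, and the voltage at the point of common coupling (PCC) is fixed. Voltages $U$, current injections $I$ and power injections $S$ satisfy

$$I=YU,\qquad S=\operatorname{diag}(U)\bar I. \tag{1}$$

The injections are determined by the set-points $u$ and by $N$ loads. The vector $w_i\in\mathbb R^{d_i}$ is the deviation of load $i$ from its forecast, and $w=(w_1,\dots,w_N)$. We denote by $V(u,w)$ the voltage magnitudes and angles on the operating branch of (1). The set $\mathcal S$ consists of the load vectors with at most one nonzero block.

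### B. Problem Setup

Given a closed convex set $\mathcal F$, an operating cost $f$ and a voltage penalty $g$, the target is the full-information optimum

$$\Phi(w)=\arg\min_{u\in\mathcal F}\ f(u)+g(V(u,w)). \tag{2}$$

### C. Power Flow Linear Approximation

Theorems 1 and 2 use the linear model of [1],

$$V(u,w)=V_0+B_cu+B_lw. \tag{3}$$

With this model we assume, as in [1], that $f$ is strongly convex, $g$ is convex, and both have Lipschitz gradients. Theorem 3 uses (1) without approximation.

### D. Online Feedback Optimization

From a fixed $u_0\in\mathcal F$, we take one projected gradient step per sample, using a load estimate $\hat w_k$:

$$u_{k+1}=\Psi(u_k,\hat w_k),\qquad \Psi(u,w)=\Pi_{\mathcal F}\big[u-\epsilon\nabla_u\big(f(u)+g(V(u,w))\big)\big]. \tag{4}$$

For the model (3) and a small fixed $\epsilon$, there are $\varrho<1$ and $L$ such that

$$|\Psi(u,w)-\Psi(u',w')|\le\varrho|u-u'|+L|w-w'|. \tag{5}$$

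Since $\Phi(w)$ is the fixed point of $\Psi(\cdot,w)$, it is Lipschitz with constant $L/(1-\varrho)$. As in [1], the triangle inequality then gives, for any random sequence $x_k$ of load vectors,

$$\|u_{k+1}-\Phi(x_{k+1})\|\le\varrho\|u_k-\Phi(x_k)\|+L\|\hat w_k-x_k\|+\tfrac{L}{1-\varrho}\|x_{k+1}-x_k\|. \tag{6}$$

### E. Measurements

We use only real meters:

$$y_k=\varphi(u_k,w(t_k))+\omega_k. \tag{7}$$

The noises $\omega_k\sim\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$ and $I_d$ the identity, are independent of each other and of the loads. A *controller* is any rule that computes $u_k$ from earlier measurements and independent randomness.

In the linear model $\varphi=HV$. We then subtract the known terms and write

$$y_k=Mw(t_k)+\omega_k,\qquad M=HB_l=[M_1,\dots,M_N]. \tag{8}$$

Observability means $\ker M=\{0\}$. We need much less.

**Assumption 1 (separation).** There is $\mu>0$ such that $|\varphi(u,w)-\varphi(u,w')|\ge\mu|w-w'|$ whenever $w$ and $w'$ differ in at most two loads.

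This is the usual uniqueness condition for recovering one nonzero block [15]. On radial feeders it follows from the topology.

Consider a radial feeder without shunts, with the same phases at every bus, positive definite line resistance matrices, and wye-connected constant-power injections. Let the $N$ loads sit at distinct buses other than the PCC. Take any path in the feeder, remove the rest of the grid, and ground both ends of the path. Let $\zeta$ be the largest norm of a self or transfer impedance of its buses, over all paths.

**Proposition 1.** *On such a feeder, measure the complex power of each phase at the PCC and the voltage phasors at the leaves.*

- *(a) Assumption 1 holds for the linearization at zero injection.*
- *(b) It holds for the exact equations (1) on any compact set of $(u,w)$ near which the operating branch is smooth, provided that on this set all voltage magnitudes are at least $U_{\min}$ and $\zeta\sum_{b\ne\mathrm{PCC}}|S_b|<U_{\min}^2$.*

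For a single-phase feeder with nonnegative reactances, $\zeta$ is at most the largest impedance magnitude between the PCC and a bus. The condition in (b) then holds whenever a crude bound on the per-unit voltage drop is below $U_{\min}^2$. The number of meters depends on the number of leaves, and not on $N$.

## III. State Estimation for Feedback Optimization

### A. Dynamic State Estimation

We keep the independent load increments of [1], but no longer require them to be Gaussian.

**Assumption 2 (loads).** The loads satisfy

$$dw=-aw\,dt+dZ,\qquad a>0. \tag{9}$$

Here $Z_1,\dots,Z_N$ are independent, symmetric, square-integrable Lévy processes, and $w(0)$ is square-integrable and independent of $Z$.

By the Lévy–Itô decomposition [17], $Z$ is the sum of a Brownian motion $G$ and an independent jump part. Let $\Gamma=\operatorname{Cov}G(1)$ and $\Sigma=\operatorname{Cov}Z(1)$. Let $\nu_i(dx)$ be the rate of jumps of size $x$ in load $i$, and define

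$$\kappa(\rho)=\sum_i\int\min(|x|^2,\rho^2)\,\nu_i(dx).$$

The function $\kappa$ is bounded and tends to $0$ as $\rho\to0$. For a covariance matrix $P$, put

$$K_P=PM^T(MPM^T)^+,\qquad P^\perp=P-K_PMP.$$

The range of $P^\perp$ is $\operatorname{range}P\cap\ker M$.

*Decoder.* Let $\operatorname{soft}(x;\lambda)=x\max(0,1-\lambda/|x|)$, with $\operatorname{soft}(0;\lambda)=0$. We assign a measurement change $z$ to the loads through $D=(D_1,\dots,D_N)$, where

$$D_i(z)=\operatorname{soft}\big(M_i^+z;\ |z-M_iM_i^+z|/\mu\big). \tag{10}$$

The map $D$ is odd and Lipschitz with constant $L_D=2\sqrt N/\mu$. Moreover,

$$D(Mx)=x\qquad\text{for all }x\in\mathcal S. \tag{11}$$

Indeed, let $z=M_jx_j$. The threshold in $D_j$ is zero, so $D_j(z)=x_j$. For $i\ne j$, Assumption 1 gives $|z-M_iM_i^+z|\ge\mu|M_i^+z|$, so $D_i(z)=0$.

*Window.* Choose $n=2^J$ with $1/2<nh\le1$. At step $k$, take the last $n$ discounted measurements $e^{-a(t_k-t_s)}y_s$, $k-n<s\le k$. At level $j=0,\dots,J$, cut them into $2^j$ blocks of $b_j=2^{J-j}$ samples. For $1\le l<2^j$, let $z_{j,l}$ be the mean of block $l+1$ minus the mean of block $l$. Set $z_{j,l}=0$ for all other $l$. The estimate is $\hat w_k=0$ for $k<n-1$, and afterwards

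$$\hat w_k=\beta\hat w_{k-n+1}+\hat W_k,\qquad\beta=e^{-a(n-1)h}. \tag{12}$$

*Single-scale update.* For general loads we use $j=\lceil J/3\rceil$, $\vartheta=h^{1/12}$ and

$$\hat W_k=\sum_lD_\vartheta(z_{j,l}),\qquad D_\vartheta(z)=K_\Gamma z+\operatorname{soft}\big(D(z)-K_\Gamma z;\vartheta\big). \tag{13}$$

Small changes thus pass through a Kalman-type gain, and large ones through the decoder.

*Multiscale update.* Long blocks suppress noise, but they merge jumps of different loads. To obtain the optimal rate, we refine only where this happens. For $1\le j\le J$ and $0\le l\le2^{j-1}$, let

$$c_{j,l}=\tfrac12D(z_{j,2l-1})+D(z_{j,2l})+\tfrac12D(z_{j,2l+1})-D(z_{j-1,l}). \tag{14}$$

Without noise and away from the ends of the window, $c_{j,l}$ vanishes unless at least two loads move. Given $\alpha\in(0,2)$, set $j_0=\lfloor\alpha J/(2+\alpha)\rfloor$ and

$$\hat W_k=\sum_{j,l}\operatorname{soft}(c_{j,l};\lambda_j),\qquad\lambda_j=12L_D\sigma\sqrt{\max(j-j_0,0)/b_j}. \tag{15}$$

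Each update needs $O(n)$ evaluations of $D$.

### B. Convergence of the Projected Gradient Descent

Split the loads as $w=w^\circ+w^\perp$, where

$$w^\perp(t)=\int_0^te^{-a(t-s)}(I_d-K_\Gamma M)\,dG(s).$$

**Theorem 1.** *Consider the linear model (3), (8) under Assumption 2.*

- *(a) For every controller and every $h$, the process $w^\perp$ is independent of $w^\circ$, the measurements and the set-points, jointly. Every estimate therefore satisfies*
$$\mathbb E\big[(\hat w_k-w(t_k))(\hat w_k-w(t_k))^T\big]\succeq\frac{1-e^{-2at_k}}{2a}\,\Gamma^\perp. \tag{16}$$
- *(b) Under Assumption 1, the closed loop (4), (12), (13) recovers everything else:*
$$\lim_{h\to0}\limsup_{k\to\infty}\Big(\|\hat w_k-w^\circ(t_k)\|+\|u_k-\Phi(w^\circ(t_k))\|\Big)=0.$$
- *(c) Every estimate that is affine in the measurements (8) satisfies (16) with $\Sigma^\perp$ in place of $\Gamma^\perp$. If $\Sigma\ne0$, its mean-square error is also at least $c\sqrt h$ for $t_k\ge1$, even when $\ker M=\{0\}$.*

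The best steady-state error covariance therefore tends to exactly $\Gamma^\perp/(2a)$. It tends to zero if and only if the Gaussian part of the loads is observable. A Kalman filter, with or without forecasts as pseudo-measurements, is affine and stays above $\Sigma^\perp/(2a)$.

For loads without a Gaussian part, the next result gives the exact rate.

**Theorem 2.** *Consider the linear model (3), (8) under Assumption 2. Let $0<\alpha<2$ and*

$$\gamma=\frac{2-\alpha}{2+\alpha}.$$

- *(a) Suppose that Assumption 1 holds, $\Gamma=0$, and $\kappa(\rho)\le C\rho^{2-\alpha}$ for all $\rho>0$. Then the closed loop (4), (12), (15) satisfies, for all $k$,*
$$\mathbb E|\hat w_k-w(t_k)|^2+\mathbb E|u_k-\Phi(w(t_k))|^2\le C\big(e^{-2at_k}+h^\gamma\big). \tag{17}$$
- *(b) Suppose that $\nu_i(dx)\ge c|x|^{-d_i-\alpha}dx$ on $|x|\le1$ for every $i$, and that $\Phi(w+v)\ne\Phi(w)$ for some $w$ and some $v\in\ker M$. Then every controller satisfies, for all $t_k\ge1$,*
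$$\mathbb E|u_k-\Phi(w(t_k))|^2\ge c\,h^\gamma. \tag{18}$$

Both conditions on the jumps hold if $\nu_i$ has a density comparable to $|x|^{-d_i-\alpha}$ on the unit ball. By (3), the bound (17) also covers every voltage, metered or not.

The exponent has a simple reading. Jumps of size $r$ arrive about $r^\alpha$ time units apart. Averaging over this time leaves a noise variance of order $h/r^\alpha$, so such jumps can be resolved when $r^{2+\alpha}$ exceeds $h$. The smaller jumps carry a variance of order $r^{2-\alpha}=h^\gamma$. As $\alpha\to2$ the exponent tends to zero, in agreement with the Gaussian floor (16).

### C. Nonlinear Power Flow

Under (1), the effect of the set-points can no longer be subtracted from the measurements. The separation argument of [1] is therefore unavailable. We treat this case for bounded switching loads, which need not be independent or symmetric.

**Assumption 3.**

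1. The set $\mathcal F$ is compact, and $w$ stays in a product $\mathcal W$ of compact convex sets, one per load. The map $\varphi$ is smooth near $\mathcal F\times\mathcal W$.
2. The path $w(\cdot)$ is piecewise constant and changes only at points of a Poisson process of rate $\Lambda>0$. Each change affects one load and has size at least $r_0>0$.
3. An initial estimate $\hat w_0\in\mathcal W$, independent of the meter noise, satisfies $|\hat w_0-w(0)|\le e_0$.

For a set $\mathcal I$ of samples and $x\in\mathcal W$, define the best single-load correction of $x$:

$$\operatorname{Fit}(\mathcal I,x)\in\arg\min_{x'\in\mathcal W,\ x'-x\in\mathcal S}\ \sum_{k\in\mathcal I}|y_k-\varphi(u_k,x')|^2. \tag{19}$$

This amounts to solving $N$ low-dimensional problems globally. Let $\ell=\lceil C_0\log(1/h)\rceil$, and let frame $q$ consist of the samples $(q-1)\ell+1,\dots,q\ell$. Start with $x=\hat w=\hat w_0$ and $q_0=1$. At the end of each frame $q\ge q_0+2$:

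1. If $q_0>1$, set $\hat w\leftarrow\operatorname{Fit}(\text{frames }q_0,\dots,q-2;\ x)$.
2. If $|\operatorname{Fit}(\text{frame }q;\ \hat w)-\hat w|>r_0/2$, raise an *alarm*: set $x\leftarrow\hat w$ and $q_0\leftarrow q+1$.

The output $\hat w_k$ is the current value of $\hat w$.

**Theorem 3.** *Consider the exact model (1), (7) under Assumption 3, and fix a horizon $T$.*

- *(a) Suppose that Assumption 1 holds on $\mathcal F\times\mathcal W$ and that $C_0$ is large enough. Then, under every controller and for all $t_k\le T$,*
$$\mathbb E|\hat w_k-w(t_k)|^2\le C\big(e_0^2+h\log(1/h)\big). \tag{20}$$
*If (5) holds on $\mathcal F\times\mathcal W$, the closed loop (4) also satisfies*
$$\mathbb E|u_k-\Phi(w(t_k))|^2\le C\big(\varrho^{2k}+e_0^2+h\log(1/h)\big).$$
- *(b) Suppose that (5) holds and that $\Phi$ is not constant on some segment $\{w^0+\theta v:\theta_1\le\theta\le\theta_2\}\subset\mathcal W$, where $w^0\in\mathcal W$, $v\in\mathcal S$, $|v|=1$ and $\theta_1\ge r_0$. Then there is an admissible load process with $e_0=0$ for which every controller has*
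$$\mathbb E|u_k-\Phi(w(t_k))|^2\ge c\,h\log(1/h),\qquad T/2\le t_k\le T.$$
*This holds for every smooth $\varphi$, including one that meters all buses.*

Condition (5) holds for small $\epsilon$ if the cost in (2) is smooth and uniformly strongly convex in $u$. The estimation bound (20) needs no convexity.

*Remark 1.* Suppose that slow meters report all loads with error at most $e_0$, once every $T/2$ and with a delay of at most $T/2$. Restarting the estimator from each report, on the stored fast data, makes the bounds in (a) valid for all time.

## IV. Test Case

We apply Theorems 1 and 2 to a feeder on which all quantities can be computed by hand.

### A. Settings

- **System:** a line of $N\ge3$ equal segments, with a unity-power-factor load at each bus and an inverter at the last bus. In normalized units, the voltage deviations are $V_i=iu+\sum_j\min(i,j)w_j$.
- **Loads:** identically distributed as in (9), with stationary variance $s^2$. A share $\pi$ of this variance is Gaussian.
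- **Measurements:** the active power at the head and the voltage magnitude at the end. The columns $M_j=(1,j)^T$ are pairwise linearly independent, so Assumption 1 holds, although $\dim\ker M=N-2$.
- **Objective:** $f(u)=u^2/2$, $g(V)=|V|^2/2$ and $\mathcal F=\mathbb R$.

### B. Results

Here $\Sigma^\perp/(2a)$ is $s^2$ times the orthogonal projector onto $\ker M$. In steady state, every Kalman filter therefore leaves at least the fraction $(N-2)/N$ of the load variance unexplained, at every sampling rate. As $h\to0$, the estimator (13) leaves the fraction $\pi(N-2)/N$, and no estimator leaves less.

The optimum is $\Phi(w)=-\sum_{i,j}i\min(i,j)w_j/(1+\sum_ii^2)$. The vector $v=(1,-2,1,0,\dots,0)$ lies in $\ker M$, and $\Phi(v)=2/(1+\sum_ii^2)\ne0$. Hence the unobservable loads matter for control.

Now let $\pi=0$ and $\nu_i(dx)=|x|^{-1-\alpha}e^{-|x|}dx$. By Theorem 2, the best steady-state tracking error has exact order $h^\gamma$. For $\alpha=1/2$, the two meters estimate all $N$ loads with mean-square error $O(h^{3/5})$. A Kalman filter with a meter at every bus has error at least $ch^{1/2}$. For every $\alpha<2/3$ and sufficiently small $h$, the two meters are the more accurate option.

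## V. Conclusions

We have shown that feedback optimization can track the full-information optimum on an unobservable grid, provided that the loads move by jumps and the meters separate pairs of loads. For the linear model we determined the limit of fast sampling and, for stable-like jumps, its optimal rate. For switching loads we obtained the optimal finite-horizon rate under the exact AC equations.

The results are asymptotic in $h$ and have not been tested on consumption data. Our constants grow with $N$ and $1/\mu$, and in Theorem 3 they grow exponentially with $\Lambda T$. Open directions include errors in the grid model, meter noise that is correlated in time, and infinitely many small jumps under the AC equations.

## Appendix A. Proof of Proposition 1

Take two operating points with the same $u$ and the same readings, whose loads differ only at buses $i\ne j$. Let $\delta U,\delta I$ be the differences of voltages and injected currents. Then $\delta U=0$ at the PCC and at the leaves, and $\delta I=0$ at the PCC. At every other bus $b\notin\{i,j\}$, the relation $I_b=\bar S_b/\bar U_b$ on each phase gives

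$$|\delta I_b|\le|S_b|\,|\delta U_b|/U_{\min}^2. \tag{21}$$

Let $\mathcal P$ be the path from $i$ to $j$. We propagate inwards, as in topological observability [16]. We claim that each bus $b$ off $\mathcal P$ has $\delta U_b=0$ and sends no difference current towards $\mathcal P$.

If $b$ has no neighbour farther from $\mathcal P$, it is a leaf or the PCC, so $\delta U_b=0$. Otherwise, the claim for that neighbour and Ohm's law give $\delta U_b=0$. In both cases $\delta I_b=0$, and Kirchhoff's current law completes the induction.

Each end of $\mathcal P$ is a leaf or has a neighbour off $\mathcal P$. Hence $\delta U_i=\delta U_j=0$. The differences thus solve the circuit equations of $\mathcal P$ with grounded ends, and (21) gives

$$\max_{b\in\mathcal P}|\delta U_b|\le\frac{\zeta\sum_{b\ne\mathrm{PCC}}|S_b|}{U_{\min}^2}\max_{b\in\mathcal P}|\delta U_b|.$$

So $\delta U=0$ everywhere, and the two operating points coincide.

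The derivative of the solution in a two-load direction also satisfies (21). Therefore $\partial_w\varphi$ vanishes on no nonzero two-load vector. At zero injection this proves (a).

For (b), suppose that no $\mu$ exists. By compactness, pairs with $|\varphi(u,w)-\varphi(u,w')|/|w-w'|\to0$ yield either two distinct points with equal readings, or a unit two-load vector in the kernel of $\partial_w\varphi$. Both cases have been excluded. ∎

To verify the stated bound on $\zeta$, let $z(\cdot,\cdot)$ denote path impedances in the single-phase case. For buses in the order $i,b,b',j$, the transfer impedance is $z(i,b)z(b',j)/z(i,j)$. All line impedances lie in the first quadrant, so its magnitude is at most $\min(|z(i,b)|,|z(b',j)|)$. One of these two subpaths lies on a path that starts at the PCC.

## Appendix B. Proof of Theorem 1

### A. Proof of (a) and (c)

For any covariance $P$, we have $(I_d-K_PM)PM^T=0$ and $M(I_d-K_PM)P=0$. The Brownian motion $(I_d-K_\Gamma M)G$ is therefore independent of $K_\Gamma MG$, takes values in $\ker M$, and has covariance $\Gamma^\perp$ per unit time.

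It follows that $w^\perp$ is independent of $w^\circ$ and the noise, and that $y_k=Mw^\circ(t_k)+\omega_k$. This proves (a), since the right side of (16) is the covariance of $w^\perp(t_k)$.

The same argument applies to $(I_d-K_\Sigma M)Z$, with "uncorrelated" in place of "independent". This suffices for affine estimates and proves the first claim of (c).

The error of an affine estimate depends only on first and second moments. For the second claim we may thus take $Z$ and $w(0)$ Gaussian. Write $Z=vG'+Z'$, where $v\neq0$ and $G'$ is a scalar Brownian motion independent of $Z'$. Let $\theta\sim\mathcal N(0,\sqrt h)$ be the increment of $G'$ over $[t_k-\sqrt h,t_k]$. Reveal $w(0)$, $Z'$, the earlier path of $G'$, and its Brownian bridge on this interval.

Then $\theta$ affects at most $h^{-1/2}+1$ samples, each with a bounded coefficient. Its posterior variance is at least $(h^{-1/2}+Ch^{-1/2})^{-1}$. It enters $w(t_k)$ with a coefficient of norm at least $e^{-a}|v|$, which proves the claim.

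### B. Properties of the window

These facts are also used in Appendix C. Fix $k$ and let $x(s)=e^{-a(t_k-s)}w(s)$, so that $dx=e^{-a(t_k-s)}dZ$. If $W_k$ is the increment of $x$ over the window, then $w(t_k)=\beta w(t_{k-n+1})+W_k$. Since $\beta\le e^{-a/4}$ for small $h$, iterating (12) gives

$$\|\hat w_k-w(t_k)\|\le Ce^{-at_k}+C\sup_{k'}\|\hat W_{k'}-W_{k'}\|. \tag{22}$$

Let $\Delta_j=b_jh\asymp2^{-j}$. Then

$$z_{j,l}=M\xi_{j,l}+\omega_{j,l},\qquad\xi_{j,l}=\int\psi_{j,l}\,dZ. \tag{23}$$

Here $\psi_{j,l}$ is deterministic, takes values in $[0,1]$, and is supported on an interval of length at most $2\Delta_j$. The noise $\omega_{j,l}$ is isotropic Gaussian, with variance at most $2\sigma^2/b_j$ per coordinate.

Each error term $E_l$ below is an odd function of the increments of $Z$ and the noise within two adjacent blocks. By symmetry it has mean zero. Terms whose indices differ by at least two are independent. Hence

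$$\Big\|\sum_lE_l\Big\|^2\le3\sum_l\|E_l\|^2. \tag{24}$$

### C. Proof of (b)

Write $K=K_\Gamma$ and $\Delta=\Delta_j\asymp h^{1/3}$. Split $\xi_{j,l}=\xi^G+\xi^s+\xi^b$ into the contributions of $G$, of the jumps of size at most $\vartheta$, and of the larger jumps. Define

$$E_l=D_\vartheta(z_{j,l})-KM\xi^G-\xi^s-\xi^b,\qquad E_l'=D_\vartheta\big(M(\xi^G+\xi^b)\big)-KM\xi^G-\xi^b.$$

The Lipschitz constant of $D_\vartheta$ is bounded independently of $\vartheta$. Therefore

$$\|E_l-E_l'\|^2\le C\big(h/\Delta+\Delta\kappa(\vartheta)\big).$$

Let $Q$ count the large jumps in the support of $\psi_{j,l}$. It is Poisson with mean at most $2\Delta\bar\nu$, where their total rate satisfies $\bar\nu\le\kappa(\vartheta)/\vartheta^2$. We split $\|E_l'\|^2$ into three cases.

- If $Q=0$, then $E_l'=0$ unless $|\xi^G|>c\vartheta$. So $|E_l'|\le C|\xi^G|^2/\vartheta$, which contributes at most $C\Delta^2/\vartheta^2$.
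- If $Q=1$, then $\xi^b\in\mathcal S$. By (11) and $|D_\vartheta-D|\le\vartheta$, we get $|E_l'|\le\vartheta+C|\xi^G|$. This contributes at most $C\Delta\bar\nu(\vartheta^2+\Delta)$.
- If $Q\ge2$, then $|E_l'|\le C(|\xi^G|+|\xi^b|)$. Symmetry gives $\mathbb E[|\xi^b|^2\mid Q]\le CQ/\bar\nu$, and $\mathbb E[Q\,1_{Q\ge2}]\le(2\Delta\bar\nu)^2$. This contributes at most $C\Delta^2\bar\nu$.

The sum over $l$ of $KM\xi^G+\xi^s+\xi^b$ is the last block mean of the discounted $w^\circ$ minus the first. It differs from the window increment $W_k^\circ$ of that process by $O(\Delta)$ in mean square. There are at most $1/\Delta$ terms, so (24) yields

$$\|\hat W_k-W_k^\circ\|^2\le C\big(h/\Delta^2+\kappa(\vartheta)+\Delta/\vartheta^2\big)\longrightarrow0,$$

uniformly in $k$. Now apply (22) to $w^\circ$. Then apply (6) with $x_k=w^\circ(t_k)$, for which $\|x_{k+1}-x_k\|\le C\sqrt h$. ∎

## Appendix C. Proof of Theorem 2

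Throughout, $r=h^{1/(2+\alpha)}$, so that $r^{2-\alpha}=h^\gamma$.

### A. Proof of (17)

Since $0<\alpha<2$, we can fix $p$ with

$$\frac4{2+\alpha}<p<\min\Big(2,\frac2\alpha\Big).$$

Let $R(x)=D(Mx)-x$.

**Lemma 1.** *Let $\xi=\int\psi\,dZ$, where $0\le\psi\le1$ is deterministic and supported on an interval of length $\Delta\le4$. Then, for all $\lambda\ge0$,*

$$\mathbb E\min(|\xi|,\lambda)^2\le C\Delta\lambda^{2-\alpha},\qquad\mathbb E\min(|R(\xi)|,\lambda)^2\le C\Delta^p\lambda^{2-p\alpha},\qquad\mathbb E|R(\xi)|^2\le C\Delta^p.$$

*Proof.* Bound the probability of a jump larger than $\rho$, and apply Chebyshev's inequality to the remaining symmetric jumps. This gives

$$\mathbb P(|\xi_i|>\rho)\le\Delta\kappa(\rho)/\rho^2\le C\Delta\min(\rho^{-\alpha},\rho^{-2}).$$

The map $R$ is Lipschitz and vanishes on $\mathcal S$. Thus $|R(\xi)|>\rho$ forces two different blocks of $\xi$ to exceed $c\rho$. The blocks are independent, so

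$$\mathbb P(|R(\xi)|>\rho)\le C\min\big(1,\Delta\rho^{-\alpha},\Delta\rho^{-2}\big)^2\le C\min\big(\Delta^p\rho^{-p\alpha},\Delta^2\rho^{-4}\big).$$

Integrating these tails against $2\rho\,d\rho$ proves the three bounds. ∎

Let $c^\circ_{j,l}$ be (14) computed without noise. Summing (14) over $l$ gives the sum of $D(z_{j,\cdot})$ minus the sum of $D(z_{j-1,\cdot})$. The sum over $j$ therefore telescopes. Since $W_k=\sum_l\xi_{J,l}$, we obtain

$$\hat W_k-W_k=\sum_{j,l}E_{j,l}+\sum_lR(\xi_{J,l}),\qquad E_{j,l}=\operatorname{soft}(c_{j,l};\lambda_j)-c^\circ_{j,l}. \tag{25}$$

By (24) and Lemma 1, the last sum has mean square at most $Ch^{p-1}\le Ch^\gamma$.

Put $\delta_{j,l}=|c_{j,l}-c^\circ_{j,l}|$. We have both $|E_{j,l}|\le\lambda_j+\delta_{j,l}$ and $|E_{j,l}|\le2|c^\circ_{j,l}|+(\delta_{j,l}-\lambda_j)_+$. Hence

$$|E_{j,l}|\le2\min(|c^\circ_{j,l}|,\lambda_j)+(\delta_{j,l}-\lambda_j)_+. \tag{26}$$

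Write $m=j-j_0$. Then

$$\Delta_j\asymp r^\alpha2^{-m},\qquad b_j^{-1}\asymp r^22^m,\qquad\lambda_j^2\asymp r^2m_+2^m. \tag{27}$$

*Noise.* The quantity $\delta_{j,l}$ is at most $3L_D$ times the largest norm of four noise vectors from (23). For a standard Gaussian vector $X$ and $s\ge0$,

$$\mathbb E(|X|-s)_+^2\le e^{-s^2/4}\,\mathbb E\big[|X|^2e^{|X|^2/4}\big]\le Ce^{-s^2/4}.$$

The threshold (15) corresponds to $s^2=8m_+$. Thus $\mathbb E(\delta_{j,l}-\lambda_j)_+^2\le Cb_j^{-1}e^{-2m_+}$.

*Signal.* For $0<l<2^{j-1}$, block means satisfy

$$\xi_{j-1,l}=\tfrac12\xi_{j,2l-1}+\xi_{j,2l}+\tfrac12\xi_{j,2l+1}.$$

The linear parts in (14) cancel, so $c^\circ_{j,l}$ is a combination of four values of $R$. The second bound of Lemma 1 applies to these terms. Each of the two end terms has the form $\frac12D(M\xi)$, and the first bound applies to it.

Combining these estimates,

$$
\begin{aligned}
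\Big\|\sum_lE_{j,l}\Big\|^2
&\overset{a)}{\le}C\big(2^jb_j^{-1}e^{-2m_+}+2^j\Delta_j^p\lambda_j^{2-p\alpha}+\Delta_j\lambda_j^{2-\alpha}\big)\\
&\overset{b)}{\le}Cr^{2-\alpha}\big(4^me^{-2m_+}+m_+2^{m(2-p-p\alpha/2)}+m_+2^{-m\alpha/2}\big),
\end{aligned}
$$

where in a) we use (24) and (26), and in b) we use (27) and $r\le1$.

We have $4<e^2$ and $p+p\alpha/2>2$. The square root of the last bracket is therefore summable over $m\in\mathbb Z$. The triangle inequality in (25) gives $\|\hat W_k-W_k\|^2\le Ch^\gamma$.

The estimation bound now follows from (22). The tracking bound follows from (6), because $\|w(t_{k+1})-w(t_k)\|^2\le Ch$ and $\varrho e^{ah}$ stays bounded away from $1$ for small $h$. ∎

### B. Proof of (18)

Two laws $P_0,P_1$ with Kullback–Leibler divergence at most $1$ satisfy $\int\min(dP_0,dP_1)\ge1/(2e)$ [18, Lemma 2.6]. Hence, for any estimate $\hat x$ and any targets $x_0,x_1$,

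$$\mathbb E_0|\hat x-x_0|^2+\mathbb E_1|\hat x-x_1|^2\ge|x_0-x_1|^2/(4e). \tag{28}$$

Fix $t=t_k\ge1$. Multiply each jump at a time $s\in(t-1,t]$ by $e^{-a(t-s)}$. These discounted jumps still have intensity at least $c|x|^{-d_i-\alpha}$ on $|x|\le e^{-a}$. For any $\rho\le e^{-a}$, we can thus split off from each load an independent Poisson process of *marked* jumps. Their rate is a constant multiple of $\rho^{-\alpha}$, and their discounted sizes are uniform on the ball of radius $\rho$.

*Step 1: a region where the optimum is sensitive.* Normalize $|v|=1$. The Lipschitz map $\Phi$ has a nonzero derivative along $v$ on a set of positive measure. Otherwise it would be constant on almost every line parallel to $v$, and by continuity on all of them. So there are $c_0>0$ and a bounded set $\mathcal A$ of positive measure such that

$$|\Phi(w+\theta v)-\Phi(w)|\ge c_0|\theta|\qquad\text{for }w\in\mathcal A,\ |\theta|\le c_0. \tag{29}$$

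Use the splitting with $\rho=e^{-a}$. The sum of the marked jumps has a fixed law, which on every ball dominates a positive multiple of Lebesgue measure. The rest of $w(t)$ is independent of this sum and has a second moment bounded in $t$. Therefore $\mathbb P(w(t)\in\mathcal A)\ge p_0>0$ for all $t\ge1$.

*Step 2: hidden parameters.* Now use the splitting with $\rho=r$ instead. Take $\lfloor r^{-\alpha}\rfloor$ consecutive cells ending at $t$, each of $\lfloor r^{-2}\rfloor$ sampling periods. Each cell has length between $r^\alpha/2$ and $r^\alpha$.

Call a cell *good* if every load has exactly one marked jump in it. This has probability at least $c$. In a good cell $l$, stack these jumps into a vector $X_l=X_l'+\theta_lv$ with $X_l'\perp v$.

Reveal $w(0)$, the controller's randomness, and all of $Z$ with its marks, except the numbers $\theta_l$. Given this information, the $\theta_l$ are independent and uniform on segments. The segment has length at least $r$ whenever $|X_l|\le r/2$, which has probability at least $c$.

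Since $Mv=0$, the number $\theta_l$ has no effect on the measurements after its cell. Inside the cell it affects at most $r^{-2}$ samples, with bounded coefficients. Two conclusions follow:

- The $\theta_l$ remain independent given the measurements.
- Shifting $\theta_l$ by $cr$ changes the law of the measurements by a divergence of at most $1$. Integrating (28) over a segment of length at least $r$ shows that the expected posterior variance of $\theta_l$ is at least $cr^2$.

*Step 3: resampling.* Draw $\theta_l'$ independently from the posterior of $\theta_l$. Set $\chi_l=\theta_l'-\theta_l$ in good cells and $\chi_l=0$ in the others.

Each $\chi_l$ depends only on the marked jumps, the noise and the new draw of its own cell. The $\chi_l$ are therefore independent. They are symmetric, and satisfy $|\chi_l|\le Cr$ and $\mathbb E\chi_l^2\ge cr^2$. Their sum $\Theta$ has $\|\Theta\|^2\asymp r^{2-\alpha}$.

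By the Berry–Esseen theorem, the distribution function of $\Theta/\|\Theta\|$ is within $Cr^{\alpha/2}$ of the standard normal one. For a small fixed $c_1>0$ and all small $h$, it follows that

$$\mathbb P\big(c_1\|\Theta\|\le|\Theta|\le c_0\big)\ge1-p_0/2.$$

Finally,

$$\mathbb E|u_k-\Phi(w(t))|^2\overset{a)}{\ge}\tfrac12\,\mathbb E|\Phi(w(t)+\Theta v)-\Phi(w(t))|^2\overset{b)}{\ge}\tfrac{p_0}4c_0^2c_1^2\|\Theta\|^2\ge ch^\gamma.$$

In a) we condition on the revealed information and the measurements. Then $u_k$ is fixed, while $w(t)$ and $w(t)+\Theta v$ are independent with the same law. In b) we use (29) on an event of probability at least $p_0/2$. ∎

## Appendix D. Proof of Theorem 3

### A. Proof of (a)

Define

$$F_k(x)=\partial_w\varphi(u_k,x)^T\omega_k,\qquad\Omega(\mathcal I)=\sup_{x\in\mathcal W}\Big|\frac1{|\mathcal I|}\sum_{k\in\mathcal I}F_k(x)\Big|.$$

**Lemma 2.** *There is $C_1\ge1$ with the following property. If the loads equal $w$ throughout $\mathcal I$, and $w-w^-\in\mathcal S$, then for every $x\in\mathcal W$,*

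$$|\operatorname{Fit}(\mathcal I,x)-w|\le C_1\big(|x-w^-|+\Omega(\mathcal I)\big).$$

*Proof.* Let $w$ and $w^-$ agree outside load $i$. Let $x^\circ$ be $x$ with block $i$ replaced by $w_i$. Then $x^\circ$ is feasible in (19), and $|x^\circ-w|\le|x-w^-|$.

The minimizer $x'$ differs from $x^\circ$ in at most two loads. Let $d$ be the root mean square of $\varphi(u_k,x')-\varphi(u_k,x^\circ)$ over $\mathcal I$. Assumption 1 gives $d\ge\mu|x'-x^\circ|$. Comparing the objective (19) at $x'$ and at $x^\circ$ gives

$$d^2\le2\Omega(\mathcal I)\,|x'-x^\circ|+Cd\,|x^\circ-w|.$$

Hence $d\le2\Omega(\mathcal I)/\mu+C|x^\circ-w|$, and the claim follows. ∎

**Lemma 3.** *Condition on the loads, the Poisson points and $\hat w_0$. Under every controller, for a fixed first sample $s$, any $b\ge1$ and any fixed $\delta>0$,*

$$\mathbb E\sup_{b'\ge b}\Omega(\{s,\dots,s+b'-1\})^2\le C/b,\qquad\mathbb P\big(\Omega(\text{frame }q)>\delta\big)\le Ce^{-c\ell}.$$

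*Proof.* Since $u_k$ is chosen before $\omega_k$, the $F_k$ are martingale differences. After multiplication by a smooth cutoff, they lie in a Hilbert–Sobolev space whose norm dominates a multiple of the supremum norm. Their norms in this space are at most $C|\omega_k|$. Doob's inequality bounds the contribution of $2^jb\le b'<2^{j+1}b$ by $C2^{-j}/b$. Summing over $j\geq0$ gives the first bound.

For fixed $x$, the coordinates of $F_k(x)$ are conditionally Gaussian with bounded variance. Their frame mean therefore exceeds $\delta/2$ in norm with probability at most $Ce^{-c\ell}$. This mean is Lipschitz in $x$, with constant $C$ times the frame mean of $|\omega_k|$. The latter is bounded by a constant, except with probability $e^{-c\ell}$. A finite net of $\mathcal W$ gives the second bound. ∎

*Three events.* Fix $t=t_k\in(0,T]$ and set $\delta=r_0/(11C_1^2)$. Let $Q$ be the number of Poisson points in $[0,t]$. They cut this interval into pieces of lengths $\tau_0,\dots,\tau_Q$.

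For $1\le p\le Q$, consider the sample intervals that begin with the first or second frame after the frame of point $p$, and that contain at least $\tau_p/(2h)$ samples. Let $\Omega_p$ be the supremum of $\Omega$ over these intervals. Put

$$B=C_1^Q\Big(e_0+\sum_{p=1}^Q\Omega_p\Big),$$

and define:

- $\mathcal E_1$: either $Q=0$, or every $\tau_p\ge10\ell h$;
- $\mathcal E_2$: every frame in $[0,T]$ has $\Omega\le\delta$, and hence so does every union of such frames;
- $\mathcal E_3$: $B\le\delta$.

*Behaviour on these events.* We show by induction over the switches that a switch in frame $q$ causes exactly one alarm, at frame $q$ or $q+1$, and that there are no other alarms. We also show that the value $x$ stored at the alarm is within $B$ of the loads just before that switch.

Suppose this holds up to the latest alarm, or that no alarm has yet occurred. Let the next switch, if there is one, fall in frame $q$. Because of the lag of two frames, step 1 uses only data from before this switch, up to and including its execution at frame $q+1$. Lemma 2 therefore puts $\hat w$ within $C_1(B+\delta)\le2C_1\delta$ of the loads before the switch. Before the first alarm, the same bound holds because $e_0\le\delta$.

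Apply Lemma 2 again, now to the test in step 2 on a frame with constant loads. The fit is within $3C_1^2\delta$ of those loads. The test statistic is thus at most $5C_1^2\delta<r_0/2$ before frame $q$. If frame $q$ raises no alarm, the statistic at frame $q+1$ is at least $r_0-5C_1^2\delta>r_0/2$. On $\mathcal E_1$ the test is active by frame $q$, and no further switch intervenes. This proves the claim about the alarms.

The first stored value has error at most $e_0$. Now consider a switch at Poisson point $p$. The fit that is stored at the following switch, or is in use at time $t$, contains at least

$$\frac{\tau_p}{\ell h}-5\ \ge\ \frac{\tau_p}{2\ell h}$$

frames. By Lemma 2, its error is at most $C_1$ times the sum of $\Omega_p$ and the previous stored error. Iterating gives the bound $B$. This closes the induction and shows that $|\hat w_k-w(t)|\le B$.

*Expectations.* The error never exceeds the diameter of $\mathcal W$, and $B^2/\delta^2>1$ outside $\mathcal E_3$. Therefore

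$$\mathbb E|\hat w_k-w(t)|^2\le C\big(\mathbb E[B^21_{\mathcal E_1}]+\mathbb P(\mathcal E_1^c)+\mathbb P(\mathcal E_2^c)\big). \tag{30}$$

For large $C_0$, Lemma 3 and a union bound give $\mathbb P(\mathcal E_2^c)\le Ch$. Given $Q\ge1$, each $\tau_p$ has a density bounded by $Q/t$. Consequently,

$$\mathbb P(\mathcal E_1^c\mid Q)\le\frac{Q(Q+1)}t\,10\ell h,\qquad\mathbb E[\Omega_p^21_{\mathcal E_1}\mid Q]\le\frac{CQ}t\int_h^T\frac h\tau\,d\tau,$$

where the second bound uses Lemma 3.

Since $Q$ is Poisson with mean $\Lambda t$, both $\mathbb E[C_1^{2Q}(Q+1)]$ and $\mathbb E[C_1^{2Q}(Q+1)Q^2]/t$ are bounded for $0<t\le T$. Substituting into (30) proves (20). The tracking bound follows from (6), because $\|w(t_{k+1})-w(t_k)\|^2\le Ch$. ∎

### B. Proof of (b)

Let the loads start at the known value $w^0$. At the first Poisson point they switch to $w^0+\theta v$, with $\theta$ uniform on $[\theta_1,\theta_2]$, and then they stay there. Fix $t=t_k\in[T/2,T]$, and reveal the switching time $t-\tau$. The age $\tau$ has density at least $\Lambda e^{-\Lambda T}$ on $[0,t]$.

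As in (29), there is a set of $\theta$ of positive measure on which a shift by any $0<\delta\le c_0$ stays in the segment and moves $\Phi$ by at least $c_0\delta$.

Let $\tau\ge h$. Given the past measurements and the controller's randomness, the input is the same under $\theta$ and $\theta+\delta$. The means of the next measurement then differ by at most $C\delta$ after the switch, and agree before it. By the chain rule, the divergence between the two data laws is at most $C\delta^2\tau/h$.

Choose $\delta=c\sqrt{h/\tau}$ and integrate (28) over $\theta$. The tracking error given $\tau$ is then at least $ch/\tau$. Integrating over $h\le\tau\le t$ gives the bound $c\,h\log(1/h)$. ∎
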